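\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\hh}{\mathcal H}
\newcommand{\EE}{\mathcal E}
\newcommand{\NN}{\mathcal N}
\newcommand{\la}{\lambda}
\newcommand{\Cl}{C_\lambda}
\newcommand{\Cnl}{C_{n\lambda}}
\newcommand{\fh}{f_{\mathcal H}}
\newcommand{\flm}{\hat f_{\lambda,m}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}

\title{\sffamily One Residual is Enough:\\
A Short Proof of Optimal Rates for Nystr\"om Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

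\begin{abstract}
We give a short, self-contained proof of the theorem of Rudi, Camoriano and
Rosasco that Nystr\"om kernel regularized least squares attains optimal learning
rates with high probability, under uniform or leverage score sampling. The
estimator is an orthogonal projection of the full regularized solution, and the
cost of subsampling can be read off a single residual function. This removes the
need for operator monotonicity, for upper bounds on the empirical covariance
operator, and for a separate study of the empirical effective dimension. The
probabilistic estimates that remain are proved here by elementary calculus.
\end{abstract}

\section{Introduction}

Nystr\"om methods make kernel regression affordable by restricting the solution
to the span of a few kernel functions, centered at subsampled inputs
\cite{smola,williams}. Sharp guarantees in fixed design were obtained in
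\cite{bach,alaoui}. For random design, Rudi, Camoriano and Rosasco
\cite[Thm.~1]{rcr} proved that a suitable number of centers preserves the
minimax rate of Kernel Regularized Least Squares (KRLS) \cite{cdv}. Our goal is
to prove their theorem with as little machinery as possible.

The proof in \cite{rcr} factors the error into products of operator norms. These
are handled with the Cordes and Hansen inequalities, a two-sided operator
Bernstein inequality (which rests on Lieb's concavity theorem), a sampling bound
for matrix products, and a second order expansion of the empirical effective
dimension. Later work covers other source conditions, filters, norms and losses
\cite{kpt,lmp,lincevher,wang,dellavecchia}. The proofs we know of again bound
the projection error in operator norm and rely on external operator
concentration results. An elementary analysis of KRLS is given in
\cite{mourtada}, but it is in expectation, has no subsampling, and does not give
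the faster rates for smooth targets.

Our contribution is a proof that treats the Nystr\"om estimator as a Galerkin
approximation. A few lines of Hilbert space geometry reduce the effect of
subsampling to one inequality for one function. The only operator estimate then
needed is a lower bound for sums of rank-one operators, which has a direct proof
and serves for the data and for both sampling schemes. No concentration
inequality is quoted without proof.

Section~\ref{sec:setting} recalls the algorithms. Section~\ref{sec:theory} states
the theorem, including a necessary correction to one constant in \cite{rcr}, and
explains the argument. The complete proof is in
Appendices~\ref{app:def}--\ref{app:main}.

\section{KRLS with Nystr\"om subsampling}\label{sec:setting}

Let $(x_i,y_i)_{i=1}^n$ be independent samples from a distribution $\rho$ on
$X\times\R$. Let $\hh$ be a separable reproducing kernel Hilbert space on $X$,
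with kernel $K$ and norm $\nor{\cdot}$, so that $f(x)=\scal{f}{K_x}$ for
$K_x=K(x,\cdot)$. The expected risk is $\EE(f)=\E(f(x)-y)^2$. For $\la>0$, the
KRLS estimator $\hat f_\la$ minimizes
\begin{equation}\label{eq:obj}
\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2+\la\nor f^2
\end{equation}
over $\hh$. The Nystr\"om estimator $\flm$ minimizes the same functional over
$\hh_m=\operatorname{span}\{K_{\tilde x_1},\dots,K_{\tilde x_m}\}$, where the
centers $\tilde x_j$ are training inputs selected in one of two ways.

\smallskip\noindent{\bf Plain Nystr\"om.}
A set of $m\le n$ indices is drawn uniformly, independently of the data.

\smallskip\noindent{\bf Approximate leverage scores (ALS) Nystr\"om.}
Write $K_n$ for the kernel matrix of the inputs and
$l_i(t)=(K_n(K_n+tnI)^{-1})_{ii}$ for the leverage scores.

\begin{definition}\label{def:als}
The scores $\hat l_i(t)$ are $T$-approximate, with threshold $t_0$ and
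confidence $\delta'$, if outside an event of probability at most $\delta'$ we
have $T^{-1}l_i(t)\le\hat l_i(t)\le T\,l_i(t)$ for every $i$ and every
$t\ge t_0$.
\end{definition}

\noindent
Given the data, the scores and a level $t\ge t_0$, the $m$ indices are drawn
independently from $P_t(i)=\hat l_i(t)/\sum_j\hat l_j(t)$.

\section{Theoretical analysis}\label{sec:theory}

We work under the four assumptions of \cite{rcr}. The first two concern the
target and the noise.

\begin{ass}\label{as:min}
The risk $\EE$ has a minimizer in $\hh$. The one of least norm is denoted by
$\fh$.
\end{ass}

\begin{ass}\label{as:noise}
For some $M,\sigma>0$ and all $j\ge2$, almost surely
$\E[\,|y-\fh(x)|^j\mid x\,]\le\frac12 j!\,M^{j-2}\sigma^2$.
\end{ass}

\noindent
The regression function need not belong to $\hh$. The other two assumptions
involve the covariance operator $C=\E\,K_x\otimes K_x$, which we take to be
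nonzero, and the effective dimensions
\[
\NN_x(\la)=\scal{K_x}{(C+\la I)^{-1}K_x},\qquad
\NN(\la)=\E\,\NN_x(\la),\qquad \NN_\infty(\la)=\sup_x\NN_x(\la).
\]

\begin{ass}\label{as:cap}
$K$ is measurable and $C$ is bounded. There are $Q>0$ and $\gamma\in(0,1]$ such
that $\NN_\infty(\la)<\infty$ and $\NN(\la)\le Q\la^{-\gamma}$ for every
$\la>0$.
\end{ass}

\begin{ass}\label{as:source}
$\fh=C^sg$ with $\nor g\le R$, for some $s\ge0$ and $R\ge1$.
\end{ass}

\noindent
Since $K(x,x)\le(\nor C+\la)\NN_\infty(\la)$, the constant
$\kappa^2=\sup_xK(x,x)$ is finite. It satisfies $\nor C\le\tr C\le\kappa^2$ and
$\NN_\infty(\la)\le\kappa^2/\la$.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:min}--\ref{as:source} hold. Fix $\delta\in(0,1)$, and
set $v=\min(s,1/2)$ and $\la=\nor C\,n^{-\frac1{2v+\gamma+1}}$. Suppose that the
centers are selected by either
\begin{enumerate}
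\item plain Nystr\"om, with
$\displaystyle m\ge5\,\NN_\infty(\la)\log\frac{12\kappa^2}{\la\delta}$; or
\item ALS Nystr\"om with probabilities $P_\la$, from $T$-approximate scores of
confidence $\delta/6$, with
\[
\frac{19\kappa^2}n\log\frac{12n}\delta\le t_0\le\la,\qquad
m\ge35\,T^2\NN(\la)\log\frac{12n}\delta .
\]
\end{enumerate}
Then, with probability at least $1-\delta$,
\[
\EE(\flm)-\EE(\fh)\le q^2\,n^{-\frac{2v+1}{2v+\gamma+1}},\qquad
q=6R\Bigg(2\nor C^{s+\frac12}+\frac{M\kappa}{\sqrt{\nor C}}
+\sqrt{\frac{Q\sigma^2}{\nor C^\gamma}}\Bigg)\log\frac6\delta .
\]
\end{theorem}

Three comments relate this statement to \cite[Thm.~1]{rcr}. First, our
requirements on $m$ and $n$ are weaker. That theorem asks for
\[
m\ge(67\vee5\NN_\infty(\la))\log\frac{12\kappa^2}{\la\delta}
\qquad\text{or}\qquad
m\ge(334\vee78T^2\NN(\la))\log\frac{48n}\delta
\]
in the two cases, and it has a separate lower bound on $n$, which we do not use.
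Second, we have written out two conventions that are implicit there. One is
$t_0\le\la$, without which Definition~\ref{def:als} says nothing about $P_\la$.
The other is the confidence $\delta/6$, the level at which \cite[Lemma~7]{rcr}
is applied. Third, the first term of $q$ is printed in \cite{rcr} as $2\nor C$.
This agrees with ours when $\nor C=1$ or $s=1/2$, but in general it does not
scale correctly with the kernel. Appendix~\ref{app:statement} shows that the
printed bound can fail, and that $s+1/2$ is the only possible exponent in
Theorem~\ref{thm:main}.

\subsection{Proof sketch and a Galerkin perspective}

The quadratic part of \eqref{eq:obj} defines an energy norm on $\hh$, and $\flm$
is the orthogonal projection of $\hat f_\la$ onto $\hh_m$ in that norm. Hence
subsampling adds to the error of KRLS at most the energy distance from $\fh$ to
$\hh_m$. Let $r$ be the component of $\fh$ orthogonal to $\hh_m$ for the
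original inner product of $\hh$. All we need from the centers is
\begin{equation}\label{eq:key}
\frac1n\sum_{i=1}^nr(x_i)^2+\la\nor r^2\le6\la\nor r^2 .
\end{equation}
Indeed $\nor r^2=\scal r{\fh}$, so Cauchy--Schwarz turns \eqref{eq:key} into a
bound of the same form as the bias of KRLS, for every $s$ at once. This step
replaces the Cordes and Hansen inequalities.

Since $r$ vanishes at the centers, a lower bound on their covariance controls
$r$. ALS centers are independent draws from the data, and the lower bound gives
\eqref{eq:key} directly. Plain centers are independent draws from the
population, and it gives the population version of \eqref{eq:key}. The other
inputs are independent of $r$, so a scalar estimate transfers this to the sample.

The ingredients have classical sources. The projection step is C\'ea's lemma
\cite{cea}, and is present in operator form in \cite[Lemma~8]{rcr}. The
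Cauchy--Schwarz step is the Aubin--Nitsche, or rate doubling, argument
\cite{schaback,sloan}. Controlling $\hh_m^\perp$ through a covariance lower
bound is as in \cite[Lemmas~6 and~7]{rcr}, and the reweighting of ALS samples is
as in \cite{alaoui}. What we believe to be new is the reduction to
\eqref{eq:key} and the resulting proof of the whole theorem.

\appendix

\section{Preliminary definitions}\label{app:def}

In Appendices~\ref{app:def}--\ref{app:main} we assume $\delta\in(0,1)$ and
$0<\la\le\nor C$, and we put
\[
\ell=\log\frac{12\kappa^2}{\la\delta}\ge\log\frac{12}\delta,\qquad
C_n=\frac1n\sum_{i=1}^nK_{x_i}\otimes K_{x_i},\qquad
\xi=\frac1n\sum_{i=1}^n(y_i-\fh(x_i))K_{x_i}.
\]
For a positive operator $A$, write $A_\la=A+\la I$ and
$\nor f_A^2=\scal f{Af}$. In particular $\Cnl=C_n+\la I$, and \eqref{eq:key}
reads $\nor r_{\Cnl}^2\le6\la\nor r^2$. If $A$ is invertible,
$\nor\cdot_{A^{-1}}$ is the dual norm of $\nor\cdot_A$. Thus
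$|\scal fg|\le\nor f_A\nor g_{A^{-1}}$, and $A\preceq3B$ implies
$B^{-1}\preceq3A^{-1}$.

Minimality of $\fh$ gives $\E\,(y-\fh(x))K_x=0$, and therefore
\begin{equation}\label{eq:risk}
\EE(f)-\EE(\fh)=\nor{f-\fh}_C^2,\qquad f\in\hh .
\end{equation}
The map $Sf=n^{-1/2}(f(x_i))_{i=1}^n$ satisfies $S^*S=C_n$ and $SS^*=K_n/n$. The
diagonal of the identity $SS^*(SS^*+\la I)^{-1}=S\,\Cnl^{-1}S^*$ gives
\begin{equation}\label{eq:lev}
l_i(\la)=\tfrac1n\nor{K_{x_i}}_{\Cnl^{-1}}^2 .
\end{equation}

\section{Probabilistic inequalities}\label{app:prob}

Let $\phi(t)=e^t-1-t$. This function is nonnegative on $\R$ and increasing on
$[0,\infty)$.

The first lemma is a lower Chernoff bound of the type in \cite{aw,tropp}. The
use of $\phi$ to remove the dimension is taken from \cite{hkz}, where the proof
relies on Lieb's theorem. Here it is enough to have \eqref{eq:rankone} below, a
rank-one form of the Golden--Thompson inequality, which follows by
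differentiation.

\begin{lemma}[Sampled covariance]\label{lm:cov}
Let $z_1,\dots,z_k$ be i.i.d.\ in $\hh$, with $D=\E\,z_1\otimes z_1$,
$\tr D\le\kappa^2$ and $\nor{z_1}^2_{D_\la^{-1}}\le L$ almost surely. Let
$\hat D=\frac1k\sum_jz_j\otimes z_j$. If $k\ge5L\ell$, then with probability at
least $1-\delta/3$,
\[
D_\la\preceq3\hat D_\la .
\]
On this event, $\nor f^2_{D_\la}\le3\la\nor f^2$ for every $f$ orthogonal to
$z_1,\dots,z_k$.
\end{lemma}

\begin{proof}
Let $w_j=(LD_\la)^{-1/2}z_j$ and $B=\E\,w_1\otimes w_1$, so that
$\nor{w_j}\le1$ and $\tr B\le\kappa^2/(\la L)$. Put
\[
Y_j=\sum_{i\le j}\big(\tfrac58B-w_i\otimes w_i\big),\qquad
u=\frac k{4L}\ge\frac54\ell>3 .
\]
The inequality $Y_k\preceq uI$ means $\frac58D-\hat D\preceq\frac14D_\la$, which
implies $\frac38D_\la\preceq\hat D_\la$. So it suffices to bound the probability
that $Y_k\not\preceq uI$. For this we may assume the dimension finite. Indeed,
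projecting the $w_j$ onto the first $d$ vectors of an orthonormal basis
preserves the bounds on $\nor{w_j}$ and $\tr B$, and the corresponding events
increase to $\{Y_k\not\preceq uI\}$ as $d\to\infty$.

Fix a symmetric $H$ and a vector $w$ with $\nor w\le1$. Let
$H_t=H-t\,w\otimes w$ and $\psi(t)=\scal w{e^{H_t}w}$. Duhamel's formula
$\frac d{dt}e^{H_t}=-\int_0^1e^{aH_t}(w\otimes w)e^{(1-a)H_t}\,da$ gives
\[
\frac d{dt}\tr e^{H_t}=-\psi(t),\qquad
\psi'(t)=-\int_0^1\scal w{e^{aH_t}w}\scal w{e^{(1-a)H_t}w}\,da\ \ge\ -\psi(t).
\]
The last step uses $\scal w{e^{aH_t}w}\le\psi(t)^a$, which is H\"older's
inequality in an eigenbasis of $H_t$. Hence $\psi(t)\ge e^{-t}\psi(0)$ for
$t\ge0$. Integrating over $[0,1]$ and using $1-e^{-1}\ge\frac58$,
\begin{equation}\label{eq:rankone}
\tr e^{H-w\otimes w}\le\tr e^H-\tfrac58\scal w{e^Hw}.
\end{equation}
Take $w=w_j$ and average. In an eigenbasis of $H$, the bound $1-t\le e^{-t}$ and
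Jensen's inequality $e^{G_{ii}}\le(e^G)_{ii}$ for symmetric $G$ give
\[
\E\tr e^{H-w_j\otimes w_j}\le\sum_ie^{H_{ii}}\big(1-\tfrac58B_{ii}\big)
\le\sum_ie^{H_{ii}-\frac58B_{ii}}\le\tr e^{H-\frac58B}.
\]
Conditioning on $w_1,\dots,w_{j-1}$ and choosing $H=Y_{j-1}+\frac58B$, we obtain
$\E\tr e^{Y_j}\le\E\tr e^{Y_{j-1}}$. Thus $\E\tr e^{Y_k}\le\tr I$, that is,
\[
\E\tr\phi(Y_k)\le-\E\tr Y_k=\tfrac38k\tr B\le\frac{3u\kappa^2}{2\la}.
\]
If $Y_k\not\preceq uI$, then $\tr\phi(Y_k)\ge\phi(u)\ge\frac34e^u$, because
$u>3$. By Markov's inequality and $u\le2e^{u/5}$, this has probability at most
$\frac{4\kappa^2}\la e^{-4u/5}\le\frac{4\kappa^2}\la e^{-\ell}=\delta/3$.
\end{proof}

The second lemma is the usual sample error estimate \cite{cdv}. We prove it by
Pinelis' argument \cite{pinelis}.

\begin{lemma}[Sample error]\label{lm:noise}
Under Assumptions~\ref{as:min}--\ref{as:cap}, with probability at least
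$1-\delta/10$,
\[
\nor\xi_{\Cl^{-1}}\le2\bigg(\frac{M\sqrt{\NN_\infty(\la)}}n
+\sqrt{\frac{\sigma^2\NN(\la)}n}\bigg)\log\frac6\delta .
\]
\end{lemma}

\begin{proof}
For $h,z\in\hh$, let $F(t)=\cosh\nor{h+tz}$. Summing the inequalities
$\frac{d^2}{dt^2}\nor{h+tz}^{2j}\le2j(2j-1)\nor z^2\nor{h+tz}^{2j-2}$ over the
series of $\cosh$, we get
$F''(t)\le\nor z^2F(t)\le\nor z^2e^{t\nor z}F(0)$ for $t\ge0$. Taylor's formula
gives $F(1)\le F'(0)+(1+\phi(\nor z))F(0)$. As $F'(0)$ is linear in $z$, a
centered random vector $z$ satisfies
\begin{equation}\label{eq:cosh}
\E\cosh\nor{h+z}\le\big(1+\E\,\phi(\nor z)\big)\cosh\nor h .
\end{equation}
Let $a=\sigma\sqrt{n\NN(\la)}$, $b=M\sqrt{\NN_\infty(\la)}$ and
$\tau=1/(a+b)$. The vectors $\zeta_i=(y_i-\fh(x_i))\Cl^{-1/2}K_{x_i}$ are
i.i.d.\ and centered. By Assumption~\ref{as:noise},
$n\,\E\nor{\zeta_1}^j\le\frac12j!\,a^2b^{j-2}$ for $j\ge2$, so
\[
n\,\E\,\phi(\tau\nor{\zeta_1})\le\frac{\tau^2a^2}{2(1-\tau b)}
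=\frac{\tau a}2\le\frac12 .
\]
Applying \eqref{eq:cosh} $n$ times gives
$\E\cosh\nor{\tau\sum_i\zeta_i}\le\sqrt e$. Therefore
$\tau n\nor\xi_{\Cl^{-1}}=\nor{\tau\sum_i\zeta_i}$ exceeds $2\log(6/\delta)$
with probability at most $2\sqrt e\,(\delta/6)^2\le\delta/10$.
\end{proof}

The third lemma is the scalar Chernoff bound.

\begin{lemma}\label{lm:scalar}
Let $U_1,\dots,U_n$ be independent with values in $[0,L]$, and let
$n\ge5L\ell$. With probability at least $1-\delta/20$, their average $\bar U$
satisfies $\bar U\le\frac74\E\bar U+\frac14$.
\end{lemma}

\begin{proof}
Since $e^t\le1+\frac74t$ on $[0,1]$, we have
$\E e^{n\bar U/L}\le e^{7n\E\bar U/(4L)}$. By Markov's inequality, the claim
fails with probability at most
$e^{-n/(4L)}\le(\delta/12)^{5/4}\le\delta/20$.
\end{proof}

\section{Proof of the main theorem}\label{app:main}

We first prove a deterministic error bound, then verify its hypotheses for the
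two sampling schemes, and finally substitute the value of $\la$.

\begin{theorem}[Error decomposition]\label{thm:dec}
Let $r$ be the component of $\fh$ orthogonal to $\hh_m$ in $\hh$. If
$\Cl\preceq3\Cnl$ and \eqref{eq:key} holds, then
\[
\big(\EE(\flm)-\EE(\fh)\big)^{1/2}\le
3\nor\xi_{\Cl^{-1}}+21\la\nor\fh_{\Cl^{-1}} .
\]
\end{theorem}

\begin{proof}
Write $A=\Cnl$. Up to an additive constant, the functional \eqref{eq:obj} equals
$\nor{f-\hat f_\la}_A^2$, where $\hat f_\la=\fh+A^{-1}(\xi-\la\fh)$. Hence
$\flm=\Pi\hat f_\la$, with $\Pi$ the projection onto $\hh_m$ that is orthogonal
for $\nor\cdot_A$. Since $\fh-r\in\hh_m$,
\[
\nor{\flm-\fh}_A\le\nor{\Pi(\hat f_\la-\fh)}_A+\nor{\Pi\fh-\fh}_A
\le\nor{\xi-\la\fh}_{A^{-1}}+\nor r_A .
\]
By \eqref{eq:key},
\[
\nor r_A^2\le6\la\nor r^2=6\la\scal r\fh\le6\la\nor r_A\nor\fh_{A^{-1}} .
\]
Thus $\nor{\flm-\fh}_A\le\nor\xi_{A^{-1}}+7\la\nor\fh_{A^{-1}}$. Now use
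\eqref{eq:risk}, $C\preceq3A$ and $A^{-1}\preceq3\Cl^{-1}$.
\end{proof}

\begin{proposition}[Bounds for the two sampling schemes]\label{prop:bound}
Let Assumptions~\ref{as:min}--\ref{as:cap} hold and let
$n\ge5\NN_\infty(\la)\ell$. Use either plain Nystr\"om with
$m\ge5\NN_\infty(\la)\ell$, or ALS Nystr\"om with probabilities $P_\la$,
$T$-approximate scores of threshold $t_0\le\la$ and confidence $\delta/6$, and
$m\ge35T^2\NN(\la)\ell$. Then, with probability at least $1-\delta$,
\[
\big(\EE(\flm)-\EE(\fh)\big)^{1/2}\le
6\bigg(\frac{M\sqrt{\NN_\infty(\la)}}n+\sqrt{\frac{\sigma^2\NN(\la)}n}\bigg)
\log\frac6\delta+21\la\nor\fh_{\Cl^{-1}} .
\]
\end{proposition}

\begin{proof}
Lemma~\ref{lm:cov}, applied to $K_{x_1},\dots,K_{x_n}$ with
$L=\NN_\infty(\la)$, gives $\Cl\preceq3\Cnl$. Lemma~\ref{lm:noise} bounds $\xi$.
By Theorem~\ref{thm:dec}, it remains to prove \eqref{eq:key}. In each case we
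use Lemma~\ref{lm:cov} once more and Lemma~\ref{lm:scalar} once. Including the
event that the scores are inaccurate, the total probability of failure is at
most $(\frac13+\frac1{10}+\frac13+\frac1{20}+\frac16)\delta<\delta$.

\smallskip\noindent{\bf Plain Nystr\"om.}
The indices are independent of the data, so we may take the centers to be
$x_1,\dots,x_m$. Lemma~\ref{lm:cov}, applied to $K_{x_1},\dots,K_{x_m}$, gives
$\nor r_{\Cl}^2\le3\la\nor r^2$. Condition on the centers. This fixes $r$, which
we may assume nonzero. The variables $U_i=r(x_i)^2/\nor r^2_{\Cl}$ are then
independent, and they lie in $[0,\NN_\infty(\la)]$ by Cauchy--Schwarz. They
vanish for $i\le m$ and have mean $\nor r_C^2/\nor r_{\Cl}^2$ for $i>m$. By
Lemma~\ref{lm:scalar},
\[
\nor r^2_{\Cnl}\le\tfrac74\nor r_C^2+\tfrac14\nor r_{\Cl}^2+\la\nor r^2
\le2\nor r_{\Cl}^2\le6\la\nor r^2 .
\]

\noindent{\bf ALS Nystr\"om.}
We have $\NN(\la)=\tr(C\Cl^{-1})\ge\frac12$, because $\la\le\nor C$. By
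\eqref{eq:lev}, the bound $\Cnl^{-1}\preceq3\Cl^{-1}$, and
Lemma~\ref{lm:scalar} with $U_i=\NN_{x_i}(\la)$,
\[
\sum_il_i(\la)\le\frac3n\sum_i\NN_{x_i}(\la)
\le3\big(\tfrac74\NN(\la)+\tfrac14\big)\le7\NN(\la).
\]
Accurate scores therefore satisfy $P_\la(i)\ge l_i(\la)/L$ with
$L=7T^2\NN(\la)$. (If they all vanish, then $C_n=0$ and \eqref{eq:key} holds for
any centers.) Condition on such data and scores, and let
$z=K_{x_i}/\sqrt{nP_\la(i)}$ with $i$ drawn from $P_\la$. An index of
probability zero has $K_{x_i}=0$, so
\[
\E\,z\otimes z=C_n,\qquad\tr C_n\le\kappa^2,\qquad
\nor z^2_{\Cnl^{-1}}=l_i(\la)/P_\la(i)\le L .
\]
The space $\hh_m$ is spanned by $m\ge5L\ell$ independent copies of $z$.
Lemma~\ref{lm:cov} with $D=C_n$ gives $\nor r^2_{\Cnl}\le3\la\nor r^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the plain case, $n\ge m\ge5\NN_\infty(\la)\ell$. In the ALS case, the
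condition on $t_0$ gives $n\ge19(\kappa^2/\la)\log(12n/\delta)$. Hence
$\kappa^2/\la\le n$, so $\ell\le\log(12n/\delta)$, and again
$n\ge5\NN_\infty(\la)\ell$. Thus Proposition~\ref{prop:bound} applies in both
cases.

Let $\nu=\la/\nor C\le1$, so that $1/n=\nu^{2v+\gamma+1}$. Then
\[
\frac{\sqrt{\NN_\infty(\la)}}n\le\frac\kappa{\sqrt{\nor C}}\,\nu^{v+\frac12},
\qquad
\sqrt{\frac{\NN(\la)}n}\le\sqrt{\frac Q{\nor C^\gamma}}\,\nu^{v+\frac12}.
\]
By Assumption~\ref{as:source} and $v=\min(s,1/2)$,
\[
\la\nor\fh_{\Cl^{-1}}\le R\la\sup_{0\le t\le\nor C}\frac{t^s}{\sqrt{t+\la}}
\le R\nor C^{s-v}\la^{v+\frac12}=R\nor C^{s+\frac12}\nu^{v+\frac12}.
\]
Since $R\ge1$ and $21\le12\log6$, the bound of Proposition~\ref{prop:bound} is
at most $q\,\nu^{v+1/2}$. Squaring gives the theorem.
\end{proof}

\section{Remarks on the original statement}\label{app:statement}

This appendix is not used in the proof. With $p=1+1/(2v+\gamma)$, the sample
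size condition of \cite[Thm.~1]{rcr} is
\begin{equation}\label{eq:n}
n\ge1655\kappa^2+223\kappa^2\log\frac{6\kappa^2}\delta
+\Big(\frac{38p}{\nor C}\log\frac{114\kappa^2p}{\nor C\delta}\Big)^p .
\end{equation}

\paragraph{The power of $\nor C$.}
Let $X$ be a single point, with $K\equiv c$ and $y\equiv c^{s+1/2}$, and use
plain Nystr\"om with $m=n$. Then $\nor C=\kappa^2=c$, and the assumptions hold
with $R=2$, $\gamma=1$, $Q=c$ and any $M,\sigma>0$. The conditions on $m$, ours
and the original one, hold once $n$ is large in terms of $\delta$ alone. With
$\nu=\la/c$, the estimator is $y/(1+\nu)$, so
\[
\big(\EE(\flm)-\EE(\fh)\big)^{1/2}=c^{s+\frac12}\,\frac\nu{1+\nu}.
\]
Fix $n$ and let $M,\sigma\to0$. Sending $c$ to $0$ or to $\infty$ shows that no
other power of $\nor C$ can replace $\nor C^{s+1/2}$ in
Theorem~\ref{thm:main}.

The printed constant also fails under \eqref{eq:n}. For $M=\sigma=c/2$ it is
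$q=36c\log(6/\delta)$, and the ratio of the error above to $q\nu^{v+1/2}$ is at
least $c^{s-1/2}\nu^{1/2-v}/(72\log(6/\delta))$. For $s=1$ this diverges as
$c\to\infty$, whatever $n$ is. For $s=1/4$ and $c\to0$, the least $n$ allowed by
\eqref{eq:n} has $\nu\asymp c^{2/3}$, and the ratio diverges like $c^{-1/12}$.

\paragraph{The sample size.}
In \cite{rcr}, the last term of \eqref{eq:n} serves to ensure
$\frac{19\kappa^2}n\log\frac{12n}\delta\le\la$, that is, a nonempty range for
$t_0$. Put $a=\kappa^2/\nor C$ and $\theta=n^{1/p}=n\la/\nor C$. From $p\ge3/2$
and $\log t\le t-1$,
\[
19a\log\frac{12n}\delta\le19ap\log\frac{6\theta}\delta
\le\frac\theta2+19ap\log\frac{84ap}\delta .
\]
So the range is nonempty whenever $n\ge(38ap\log(84ap/\delta))^p$. The first two
terms of \eqref{eq:n} have sum greater than $-1$, so \eqref{eq:n} implies this
when $\kappa\le1$. It does so for every $\kappa$ if the prefactor $38p/\nor C$
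is read as $38p\kappa^2/\nor C$.

\end{document}
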